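# POINT FORECASTS THAT COMPOSE: WHEN NO LOSS RESTORES CONSISTENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under noise, the best squared-error forecast for a long horizon usually differs from a chain of best forecasts for short ones. We ask whether squared error is at fault. Given a diffusion, is there any loss, or any other rule for reducing a predictive law to a point, whose forecasts compose? We answer this for reversible diffusions with discrete spectrum and rules that depend smoothly on the law. The composing forecasts are exactly the diagonal linear flows in certain global charts built from eigenfunctions of the generator. When the eigenvalues are rationally independent, a composing forecast is the conditional mean in a chart of eigenfunctions, whatever loss produced it. In dimension one, exactly one composing forecast is optimal for some regular loss. In every higher dimension there may be none. Nonexistence is generic among strongly convex potentials once Hessian condition numbers above three are allowed.

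## 1 INTRODUCTION

A family of point forecasts $F_h$, indexed by lead time, *composes* if

$$F_{h+k}=F_h\circ F_k,\qquad h,k\ge0. \tag{1}$$

Anonymous (2026) shows that conditional means usually violate (1), and bounds the squared error that an exactly composing model must then incur. That work keeps the loss fixed and proposes to compose transition laws instead.

Its examples suggest a second remedy. Let $Z$ be an Ornstein–Uhlenbeck process and $X=\sinh Z$. The means of $X$ do not compose. The optimal forecasts for the loss $(\operatorname{arsinh}z-\operatorname{arsinh}y)^2$ do, at every noise level. Here the conflict between consistency and accuracy comes entirely from the choice of loss. *Does every diffusion have a loss whose optimal forecasts compose?*

A loss is an arbitrary function of two states, so there appears to be ample freedom. Long horizons remove nearly all of it. Near equilibrium, a smooth forecast is a series of decaying exponentials whose coefficients are polynomials in eigenfunctions. Identity (1) forces some of these coefficients to form global coordinates. A question about all losses thus becomes a geometric question about one operator.

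**Contributions.**

1. *All composing forecasts.* A necessary and sufficient description for regular point summaries (Theorem 1).
2. *Rigidity.* Without spectral resonances, every composing forecast is a conditional mean in eigenfunction coordinates (Theorem 2).
3. *One dimension.* Existence and uniqueness over all regular losses, with no resonance condition (Proposition 1).
4. *Higher dimensions.* Generic nonexistence among strongly convex potentials, and a second obstruction caused by metastability (Theorem 3 and Proposition 2).

## 2 POINT SUMMARIES AT LONG HORIZONS

Let $X$ be a nonexplosive diffusion on $\mathbb R^d$ with generator

$$\mathcal Lf=\rho^{-1}\nabla\cdot(\rho\,a\nabla f)=a:\nabla^2f+b\cdot\nabla f.$$

The matrix $a(x)$ is smooth and positive definite, and $\pi=\rho\,dx$ is a probability law with smooth positive density. Assume that $-\mathcal L$ has discrete spectrum $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ in $L^2(\pi)$, with real orthonormal eigenfunctions $\varphi_n$. Write $P_h$ for both the transition operator and its kernel.

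We use two standard consequences of local parabolic regularity (see Grigor'yan, 2009, Chapter 7, for background). For $h>0$, the operator $P_h$ is continuous from $L^2(\pi)$ to $C^\infty(\mathbb R^d)$. Also, $f\mapsto P_\cdot f$ is continuous from $C^\infty(\mathbb R^d)\cap L^2(\pi)$ to $C^\infty([0,\infty)\times\mathbb R^d)$. By the first fact, $P_h(x,\cdot)=(1+g_h^x)\pi$, where

$$g_h^x=\sum_{n\ge1}e^{-\lambda_nh}\varphi_n(x)\varphi_n \tag{2}$$

is a smooth function of $x$ with values in $L^2(\pi)$.

**Summaries.** A *summary* $T$ assigns a point to each law in some class containing the transition laws, and satisfies $T(\delta_x)=x$. Its forecasts are $F_h(x)=T(P_h(x,\cdot))$. We call it *regular* if:

- **(R1)** $F$ is smooth on $[0,\infty)\times\mathbb R^d$.
- **(R2)** There are $s\ge0$ and a $C^\infty$ map $\Theta$, defined near $0\in L^2(\pi)$, such that on each compact set of states, $F_{h+s}(x)=\Theta(g_h^x)$ for all large $h$.

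Condition (R2) says that the rule responds smoothly to small changes in the stationary law. The lag $s$ allows the density to be smoothed first, so that quantiles, for example, satisfy (R2). Put $z_*=\Theta(0)$.

**Losses.** Let $S(z,y)$ be the cost of forecasting $z$ when the outcome is $y$. Terms independent of $z$ may be dropped. Set $P_\infty(x,\cdot)=\pi$. A smooth loss is *regular* if:

- $z\mapsto S(z,\cdot)$ is smooth into $L^2(\pi)$;
- for each $h\in[0,\infty]$ and each $x$, the expected loss under $P_h(x,\cdot)$ has a unique minimizer $F_h(x)$, with positive definite Hessian;
- $F$ is continuous on $[0,\infty]\times\mathbb R^d$, and $F_0=\mathrm{id}$.

No convexity or symmetry is required, and the loss may be tailored to the diffusion.

A regular loss defines a regular summary. The implicit function theorem applied to $P_h[\nabla_zS(z,\cdot)](x)=0$ gives (R1). Applied to $\pi[(1+g)\nabla_zS(z,\cdot)]=0$, it gives (R2) with $s=0$.

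**Spectral polynomials.** A *spectral polynomial of weight $\mu>0$* is a linear combination of products $\varphi_{n_1}\cdots\varphi_{n_m}$ with all $n_j\ge1$ and $\lambda_{n_1}+\cdots+\lambda_{n_m}=\mu$. Only finitely many such products have weight below any given bound.

**Lemma 1 (Long-horizon expansion).** *Under (R2), there are maps $c_\mu:\mathbb R^d\to\mathbb R^d$, whose components are spectral polynomials of weight $\mu$, such that for every $M$,*

$$F_h=z_*+\sum_{\mu\le M}e^{-\mu h}c_\mu+o(e^{-Mh})\qquad\text{in }C^1_{\rm loc},\quad h\to\infty. \tag{3}$$

*Proof.* Since $g_h^x=P_{h-1}g_1^x$, both $g_h^x$ and its $x$-derivative are $O(e^{-\lambda_1h})$ in $L^2(\pi)$, locally uniformly in $x$. In the same sense, the terms of (2) with $\lambda_n>M$ sum to $o(e^{-Mh})$.

Choose $m$ with $m\lambda_1>M$ and expand $\Theta$ to order $m$. The remainder is $O(\|g\|^{m+1})$ and its derivative is $O(\|g\|^m)$, so it contributes $o(e^{-Mh})$ in $C^1_{\rm loc}$. Substitute the truncated series (2) into the multilinear terms and group them by weight. The shift by $s$ only rescales the coefficients. Exponential asymptotic expansions are unique, so the coefficients do not depend on $M$. □

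**Why regularity is needed.** For an Ornstein–Uhlenbeck process, the law $P_h(x,\cdot)$ determines both $h$ and $x$. An unrestricted summary could decode them and return the value of any flow whatsoever.

## 3 WHEN POINT FORECASTS COMPOSE

A *spectral chart* consists of a matrix $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_d)$ and a diffeomorphism $\psi$ from $\mathbb R^d$ onto an open set $\Omega$, with two properties. Each $\psi_i$ is a spectral polynomial of weight $\mu_i$. The range satisfies $0\in\Omega$ and $e^{-h\Lambda}\Omega\subset\Omega$ for $h\ge0$. We call it an *eigenfunction chart* if $\mathcal L\psi=-\Lambda\psi$.

**Theorem 1 (Classification of composing forecasts).** *A family $(F_h)$ composes and is the forecast of a regular summary if and only if*

$$F_h=\psi^{-1}\circ e^{-h\Lambda}\circ\psi \tag{4}$$

*for a spectral chart $(\psi,\Lambda)$.*

*Proof.* Suppose that the forecasts of a regular summary compose. By (R1) they are the forward flow of the smooth vector field $\xi=\partial_hF|_{h=0}$. Hence each $F_h$ is injective and has invertible derivative. By (3), every orbit converges to $z_*$. This point is therefore fixed, and $DF_h(z_*)=e^{hD\xi(z_*)}$.

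Fix $k$ and $x$, and expand both sides of $F_h(F_kx)=F_{h+k}(x)$ as $h\to\infty$. Matching coefficients gives

$$c_\mu\circ F_k=e^{-\mu k}c_\mu\qquad\text{for every weight }\mu. \tag{5}$$

Suppose that $Dc_\mu(z_*)v=0$ for all $\mu$. Then (3) shows that $e^{hD\xi(z_*)}v$ decays faster than every exponential, so $v=0$. Thus we can choose $d$ scalar components of the maps $c_\mu$ whose gradients at $z_*$ are independent. Call them $\psi_1,\dots,\psi_d$, and let $\Lambda$ list their weights. By (5),

$$\psi=e^{h\Lambda}\,\psi\circ F_h,\qquad\psi(z_*)=0.$$

The map $\psi$ is a diffeomorphism on a neighborhood of $z_*$, and $F_h$ eventually carries any two given points into that neighborhood. The last identity therefore makes $\psi$ injective, with invertible derivative everywhere. It also gives the range condition and (4).

Conversely, write $\psi=Q(\varphi_1,\dots,\varphi_N)$, where each polynomial $Q_i$ is homogeneous of weight $\mu_i$. Define

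$$T(\nu)=\psi^{-1}\big(Q(\nu[\varphi_1],\dots,\nu[\varphi_N])\big)$$

whenever the argument lies in $\Omega$. Since $P_h\varphi_n=e^{-\lambda_nh}\varphi_n$, the forecasts of $T$ are (4). They are smooth and compose. Condition (R2) holds because $Q(0)=0\in\Omega$. □

Fixed-chart conjugate maps are a restricted class of composing models. Theorem 1 shows that, in this setting, they already contain every regular composing target.

Call the spectrum *nonresonant* if $\lambda_1,\lambda_2,\dots$ are linearly independent over $\mathbb Q$. In particular, they are then distinct.

**Theorem 2 (Only transformed means compose).** *For a nonresonant spectrum, the following are equivalent:*

1. *$(F_h)$ composes and is the forecast of a regular summary.*
2. *$(F_h)$ composes and is optimal for a regular loss.*
3. *For some eigenfunction chart $\psi$,*

$$F_h(x)=\psi^{-1}\big(\mathbb E[\psi(X_h)\mid X_0=x]\big).$$

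*In particular, there are at most countably many such families.*

*Proof.* Section 2 shows that statement 2 implies statement 1. Given statement 3, take $S(z,y)=|\psi(z)|^2-2\psi(z)\cdot\psi(y)$. Up to a constant, its expectation is $|\psi(z)-e^{-h\Lambda}\psi(x)|^2$. This loss is regular and its forecasts are (4), which gives statement 2.

Now assume statement 1 and take the chart of Theorem 1. By nonresonance, each weight belongs to a single product, so $\psi_i=c\,\varphi_{n_1}\cdots\varphi_{n_m}$ with $c\ne0$.

The zero set of $\psi_i$ is connected. Indeed, it is invariant under the flow, and each of its orbits enters the preimage of a small ball around $0\in\Omega$. There the zero set is the preimage of a coordinate disc.

Each factor has mean zero, so its own zero set is nonempty and closed. If $m\ge2$, connectedness forces two of the factors, counted with repetition, to vanish at a common point. Then $\nabla\psi_i=0$ at that point, which is impossible for a chart. Hence $m=1$. □

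**Why resonances matter.** For $dX=-X\,dt+\sqrt2\,dW$, the eigenvalues are the nonnegative integers. The summary $T(\nu)=\operatorname{mean}(\nu)\,(1-\operatorname{Var}(\nu))$ is regular, and its forecasts $e^{-3h}x$ compose. The only eigenfunction charts are linear, and they give $e^{-h}x$. The next section shows that no regular loss produces $e^{-3h}x$.

## 4 EXISTENCE AND UNIQUENESS IN ONE DIMENSION

For $d=1$ we use three classical Sturm–Liouville facts: the eigenvalues are simple, $\varphi_n$ has exactly $n$ zeros, and $\varphi_1'$ never vanishes (Weidmann, 1987; Hansen et al., 1998).

**Proposition 1 (The scalar composing forecast).** *Let $d=1$, with no resonance assumption. Exactly one composing family is optimal for some regular loss:*

$$F_h(x)=\varphi_1^{-1}\big(e^{-\lambda_1h}\varphi_1(x)\big). \tag{6}$$

*Proof.* The range of $\varphi_1$ is an open interval containing zero. Thus $\varphi_1$ is an eigenfunction chart, and squared error in that chart gives (6).

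Now let a regular loss have composing forecasts, and put $v=\partial_zS(z_*,\cdot)$. Then $\pi[v]=0$. Differentiating $S_z(y,y)=0$ gives $S_{zy}=-S_{zz}\ne0$ on the diagonal, so $v\ne0$. The first-order condition and the mean value theorem give

$$0=P_hv(x)+(F_h(x)-z_*)\big(\pi[S_{zz}(z_*,\cdot)]+o(1)\big).$$

Let $\varphi_n$ be the first eigenfunction present in $v$. Then $e^{\lambda_nh}(F_h(x)-z_*)\to c\,\varphi_n(x)$ with $c\ne0$. Composition gives $\varphi_n\circ F_k=e^{-\lambda_nk}\varphi_n$.

The zeros of $\varphi_n$ are isolated, so by continuity each is a fixed point. Every orbit converges to $z_*$, so there is only one zero. Hence $n=1$. □

**Two examples.** For the warped process $X=Z+\frac35Z^3$ of Anonymous (2026), formula (6) is the zero-noise conjugate map. No other composing forecast is optimal for any regular loss. Proposition 1 also applies to the double well $b(x)=x-x^3$ with constant noise. That work shows that no fixed chart turns its transition laws into those of a linear Gaussian diffusion. The chart $\varphi_1$ nevertheless makes its means linear.

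**The loss must match the dynamics.** Differentiating the first-order condition at $h=0$ gives the initial velocity $b+aS_{zyy}/S_{zy}$, evaluated on the diagonal. The initial velocity of (6) is $b+a\varphi_1''/\varphi_1'$. Composition therefore requires

$$\frac{S_{zyy}(x,x)}{S_{zy}(x,x)}=\frac{\varphi_1''(x)}{\varphi_1'(x)}.$$

For $S(z,y)=\ell(z-y)$ with $\ell$ even, the left side vanishes. Then $\varphi_1$ is affine, and so is $b$. Replacing squared error by a symmetric robust loss such as log-cosh gains nothing.

## 5 DIFFUSIONS WITH NO COMPOSING FORECAST

Products of scalar diffusions have eigenfunction charts, as do their images under diffeomorphisms. In higher dimensions, however, even strong convexity does not guarantee such a chart. Consider

$$dX=-\nabla V(X)\,dt+\sqrt2\,dW.$$

For a compact convex set $\mathcal K$ of positive definite matrices, let

$$\mathcal V=\{V\in C^\infty(\mathbb R^d):\nabla^2V(x)\in\mathcal K\text{ for every }x\}.$$

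Give $\mathcal V$ the topology of locally uniform convergence of all derivatives. It is completely metrizable, and each of its members satisfies the assumptions of Section 2.

**Theorem 3 (Generic nonexistence).** *Let $d\ge2$. Suppose that the interior of $\mathcal K$ contains a matrix whose second smallest eigenvalue exceeds three times its smallest. For a dense $G_\delta$ set of $V\in\mathcal V$, the spectrum is nonresonant and every two eigenfunctions have linearly dependent gradients at some point. For these potentials, no regular summary has composing forecasts, and hence no regular loss does.*

One admissible choice is $\mathcal K=\{H:I\preceq H\preceq\kappa I\}$ with $\kappa>3$. Another is an arbitrarily small closed ball around $\operatorname{diag}(1,4,\dots,4)$. The drift can therefore be arbitrarily close to linear in the Lipschitz seminorm.

**The mechanism.** Far along the slow axis, the fast coordinates are forgotten before the process returns to the center. Each eigenfunction then acts as an exponential moment of the return time, and two eigenfunctions together record its mean and variance. A bump at distance $R$ gives the variance a local extremum among states with the same mean. The two gradients are parallel there. This effect has order $R^{-2}$, whereas memory of a coordinate with relative decay rate $r$ has order $R^{1-r}$. The bump dominates when $r>3$. Section A gives the proof.

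That argument perturbs the tails. The next obstruction lies in a fixed bounded region.

**Proposition 2 (Two walled cells).** *Let $d\ge2$ and $V_0=\frac12\sum r_ix_i^2$, with rationally independent $r_i>0$. There is a smooth $G\ge0$, positive exactly on the shells $1<|x\mp4e_1|<2$, with the following property. For all large $s$ outside a countable set, the potential $V_0+sG$ admits no regular summary with composing forecasts.*

Symmetry leaves only one candidate for the first coordinate of a chart, and the walls force that candidate to have a critical point (Section B).

## 6 RELATED WORK

**Consistency and the choice of loss.** Anonymous (2026) characterizes composing means in given coordinates and quantifies the cost when composition fails. Wang et al. (2026) contrast affine and nonlinear latent means. Both concern a fixed prediction target. Gneiting (2011) develops the correspondence between losses and point summaries.

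The closest precedents for Theorem 2 are the characterizations of transformed means by Kolmogorov (1930) and by Kupper & Schachermayer (2009). They impose a nesting identity across all samples or laws, and any increasing chart qualifies. Identity (1) instead restarts the process from a point. It is imposed only on the transition laws of one diffusion, and it restricts the chart itself.

**Eigenfunction coordinates.** The linear evolution of expected eigenfunctions is widely used in estimation and model reduction (Hansen et al., 1998; Kessler & Sørensen, 1999; Sikorski et al., 2026). The existence half of Proposition 1 is this classical observation. Our contribution is the converse over all regular rules, together with nonexistence. Reading Koopman eigenfunctions from long-time asymptotics, and extending a local linearization along a flow, are standard for deterministic systems (Mauroy et al., 2013; Lan & Mezić, 2013).

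Jones et al. (2007) construct local charts from $d$ eigenfunctions. Theorem 3 excludes global ones for every choice of indices. Proposition 2 uses the bottleneck idea behind hot-spots counterexamples (Burdzy & Werner, 1999). Our proof of generic nonresonance follows the analytic-deformation method of Privat & Sigalotti (2010).

**Limitations.** We assume reversibility, discrete spectrum and smooth rules. We require (1) at all states and all real lags, so consistency at a single autoregressive step size is not covered. Genericity is topological, and we do not claim that the constant three is optimal. The nonexistence results give no lower bound on the size of the composition defect.

## 7 CONCLUSION

Changing the loss can reconcile optimal prediction with composition, but the dynamics leave little choice of forecast. For the diffusions studied here, dimension one allows exactly one such forecast. With a nonresonant spectrum, every choice is a mean in eigenfunction coordinates. When those coordinates do not exist, no regular point summary inherits the consistency of the transition laws.

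## REFERENCES

Anonymous. Flow maps that compose exactly: When consistency costs accuracy. Submission to ICLR 2027, 2026.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

K. Burdzy and W. Werner. A counterexample to the "hot spots" conjecture. *Annals of Mathematics*, 149, 1999.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 12.

T. Gneiting. Making and evaluating point forecasts. *Journal of the American Statistical Association*, 106, 2011.

A. Grigor'yan. *Heat Kernel and Analysis on Manifolds*. AMS, 2009.

L. P. Hansen, J. A. Scheinkman, and N. Touzi. Spectral methods for identifying scalar diffusions. *Journal of Econometrics*, 86, 1998.

P. W. Jones, M. Maggioni, and R. Schul. Universal local parametrizations via heat kernels and eigenfunctions of the Laplacian. arXiv:0709.1975, 2007.

T. Kato. *Perturbation Theory for Linear Operators*, 2nd edition. Springer, 1976.

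M. Kessler and M. Sørensen. Estimating equations based on eigenfunctions for a discretely observed diffusion process. *Bernoulli*, 5, 1999.

A. N. Kolmogorov. Sur la notion de la moyenne. *Rendiconti dell'Accademia dei Lincei*, 12, 1930.

M. Kupper and W. Schachermayer. Representation results for law invariant time consistent functions. *Mathematics and Financial Economics*, 2, 2009.

Y. Lan and I. Mezić. Linearization in the large of nonlinear systems and Koopman operator spectrum. *Physica D*, 242, 2013.

A. Mauroy, I. Mezić, and J. Moehlis. Isostables, isochrons, and Koopman spectrum for the action–angle representation of stable fixed point dynamics. *Physica D*, 261, 2013.

Y. Privat and M. Sigalotti. The squares of the Laplacian-Dirichlet eigenfunctions are generically linearly independent. *ESAIM: COCV*, 16, 2010.

A. Sikorski, L. Donati, M. Weber, and C. Schütte. Effective dynamics and transition pathways from Koopman-inspired neural learning of collective variables. arXiv:2604.05778, 2026.

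F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probability Theory and Related Fields*, 109, 1997.

S. Wang, Z. Cai, and Y. Hong. One-step next-latent prediction is not a world model. arXiv:2609.36227, 2026.

J. Weidmann. *Spectral Theory of Ordinary Differential Operators*. Springer, 1987.

## A PROOF OF GENERIC NONEXISTENCE

After rotating and rescaling space and time, we may assume that the interior of $\mathcal K$ contains $\Gamma=\operatorname{diag}(1,r_2,\dots,r_d)$, with rationally independent entries and $r:=\min_{j\ge2}r_j>3$. Fix $\alpha>0$ such that $H\succeq\alpha I$ on $\mathcal K$.

In this section, points are written $p=(x,y)\in\mathbb R\times\mathbb R^{d-1}$. Let $V_0=\frac12p^\top\Gamma p$, with generator $\mathcal L_0$ and Gaussian stationary law $\pi_0$. Write $\bar f(x)$ for the average of $f(x,y)$ over the $y$-marginal of $\pi_0$. This projection commutes with $\mathcal L_0$.

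### A.1 Three preliminary facts

**Continuity.** If $V_m\to V$ in $\mathcal V$, then $\lambda_n(V_m)\to\lambda_n(V)$. If $\lambda_n(V)$ is simple, the eigenfunctions converge locally uniformly after a choice of signs.

To see this, conjugate $-\mathcal L$ to $-\Delta+\frac14|\nabla V|^2-\frac12\Delta V$. Along the sequence, these Schrödinger potentials converge locally and are uniformly bounded below by $c|p|^2-C$. The min–max principle with compactly supported test functions gives the upper limit. The lower bound and interior estimates make eigenfunctions of bounded eigenvalue precompact in $L^2$ and in $C^\infty$. Their limits are orthonormal eigenfunctions for $V$, which gives the remaining assertions.

**Polynomial growth.** For $\nabla^2V\succeq\alpha I$, the gradient bound and Wang's Harnack inequality (Wang, 1997; Bakry et al., 2014) state that

$$|\nabla P_tf|\le P_t|\nabla f|,\qquad (P_tf(p))^2\le P_t(f^2)(p')\exp\frac{\alpha|p-p'|^2}{e^{2\alpha t}-1}.$$

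Take $e^{\alpha t}=2+|p|$ and integrate $p'$ against $\pi$ over the unit ball. This gives $|P_tf(p)|\le C\|f\|_{L^2(\pi)}$. Since $\varphi_n=e^{\lambda_nt}P_t\varphi_n$ and $\|\nabla\varphi_n\|^2=\lambda_n$,

$$|\varphi_n(p)|+|\nabla\varphi_n(p)|\le C_n(2+|p|)^{\lambda_n/\alpha}. \tag{7}$$

The constant is uniform along convergent sequences in $\mathcal V$.

**The Hermite equation.** The equation

$$f''-xf'+\lambda f=0 \tag{8}$$

has independent entire solutions that, as $x\to+\infty$, satisfy

$$E_\lambda(x)=x^\lambda\Big(1-\frac{\lambda(\lambda-1)}{2x^2}+O(x^{-4})\Big),\qquad \widetilde E_\lambda(x)\sim x^{-\lambda-1}e^{x^2/2}. \tag{9}$$

They depend continuously on $\lambda$, the asymptotics are locally uniform in $\lambda$, and $E_\lambda'=\lambda E_{\lambda-1}$ (DLMF, §§12.8–12.9).

### A.2 A dense family of starting potentials

Suppose that $V-V_0$ is supported in the ball of radius $x_0$, and let $\varphi$ be an eigenfunction. Then $\bar\varphi$ is square-integrable for the Gaussian weight and solves (8) for $|x|>x_0$. Hence $\bar\varphi=c(\varphi)E_\lambda$ on $x>x_0$, for some constant $c(\varphi)$.

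**Lemma 2.** *Potentials $V_0+G$ with $G\in C_c^\infty$, nonresonant spectrum, and $c(\varphi_n)\ne0$ for every $n$ are dense in $\mathcal V$.*

*Proof.* Given $V$, first replace it by $(1-\theta)V+\theta V_0$ with $\theta>0$ small. Its Hessians now lie in a compact convex subset of the interior of $\mathcal K$ that contains $\Gamma$. Next replace it by $V_0+\zeta(V-V_0)$, where $\zeta$ is a fixed cutoff in the variable $\log|p|/\log N$, equal to one for $|p|\le N$ and zero for $|p|\ge N^2$. Derivatives of $\zeta$ contribute $O(1/\log N)$ to the Hessian.

It therefore suffices to prove density within the Fréchet space of smooth $G$ supported in a fixed closed ball of radius $x_0$.

The Schrödinger operator of $V_0+sG$ is a bounded perturbation of a harmonic oscillator, polynomial in $s$. By Kato (1976, Theorem VII.3.9), it has a complete family of eigenpairs analytic in $s\in\mathbb R$. At $s=0$ these correspond to the normalized Hermite products $H_k$, $k\in\mathbb N_0^d$, whose eigenvalues are distinct. Differentiating the eigenvalue equation at $s=0$ gives

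$$(\mathcal L_0+\lambda_k)\dot\varphi_k=\nabla G\cdot\nabla H_k-\dot\lambda_kH_k,\qquad \dot\lambda_k=-\tfrac12\pi_0[G\,\mathcal L_0(H_k^2)]. \tag{10}$$

*(a) Resonances.* Let $(m_k)_{k\ne0}$ be a nonzero, finitely supported family of integers. The polynomials $H_k^2$ have distinct leading monomials, so $\sum m_kH_k^2$ is nonconstant. Its image under $\mathcal L_0$ is a nonzero polynomial. Thus $\sum m_k\dot\lambda_k\ne0$ for $G$ outside a closed hyperplane.

*(b) Leading coefficients.* If $H_k$ depends only on $x$, then $c(H_k)\ne0$. Otherwise $\bar H_k=0$, and the average $f$ of $\dot\varphi_k$ solves

$$f''-xf'+\lambda_kf=\overline{\nabla G\cdot\nabla H_k}.$$

On $x<-x_0$, square-integrability makes $f$ a multiple of $E^-(x):=E_{\lambda_k}(-x)$. Suppose that $f$ vanishes on $x>x_0$. Green's identity against $E^-$ then has no boundary terms, and gives

$$0=\pi_0[E^-\nabla G\cdot\nabla H_k]=\pi_0\big[G\,\big(\lambda_kE^-H_k-(E^-)'\partial_xH_k\big)\big].$$

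The function multiplying $G$ is analytic. It is not identically zero, because its first term dominates as $x\to-\infty$. So $G$ again lies in a closed hyperplane.

By Baire's theorem, a dense set of $G$ avoids all these hyperplanes. For such $G$, none of the analytic functions

$$s\mapsto\sum m_k\lambda_k(s),\qquad s\mapsto\bar\varphi_k(s)|_{x>x_0}$$

vanishes identically. Together they have countably many zeros. Choose $s$ close to one outside this set. □

### A.3 Forgetting the fast coordinates

Fix a potential $V_1$ from Lemma 2. Choose a nonzero $w\in C_c^\infty(\{1<q_1<2\})$ so small that $\Gamma+\nabla^2w\in\mathcal K$ and $|\partial_1w|\le\frac12$. For large $R$, put

$$V_R(p)=V_1(p)+R^2w(p/R).$$

Then $V_R\in\mathcal V$ and $V_R\to V_1$. Fix $n\ge1$, and let $(\lambda,\varphi)$ be the $n$th eigenpair of $V_R$. We claim that there are constants $c_R\to c\ne0$ such that

$$\varphi(x,y)=c_RE_\lambda(x)+o(R^{\lambda-2}), \tag{11}$$

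uniformly for $\delta R\le x\le R/2$ and $|y|\le R/\delta$, for each fixed $\delta>0$.

On $(x_0,R)$ the average $\bar\varphi$ solves (8), so $\bar\varphi=c_RE_\lambda+\tilde c_R\widetilde E_\lambda$. By continuity and (7), $c_R$ tends to the nonzero coefficient for $V_1$. Evaluating at $x=R$ and using (7) gives $|\tilde c_R|\le R^Ce^{-R^2/2}$. The second term is therefore smaller than every power of $R$ on $[\delta R,R/2]$.

It remains to control the dependence on $y$. Start two copies of the diffusion at points $p=(x,y)$ and $p'=(x,y')$ in the stated region. Drive them with the same noise until time $t=(1-\theta)\log R$, where $\theta>0$ is small. Let $N_u$ be the Ornstein–Uhlenbeck process for $V_0$ driven by that noise and started at zero.

For every $m$, the event $\sup_{u\le t}|N_u|\le\delta R^\theta/2$ fails with probability $O(R^{-m})$. On this event both paths stay in the slab $x_0<x<R$, where $V_R=V_0$. They equal $e^{-u\Gamma}p+N_u$ and $e^{-u\Gamma}p'+N_u$. Their endpoints have size $O(R^\theta)$ and differ by $O(R^{1-r(1-\theta)})$.

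Now use $\varphi=e^{\lambda t}P_t\varphi$ and (7). The exceptional event is negligible by Cauchy–Schwarz, since all moments of the endpoints are polynomially bounded in $R$. We obtain

$$|\varphi(p)-\varphi(p')|\le CR^{\lambda+\theta\lambda/\alpha+1-r(1-\theta)}.$$

Since $r>3$, this is $o(R^{\lambda-2})$ for small $\theta$. Averaging over $y'$, whose Gaussian tail is negligible by (7), proves (11).

### A.4 Expansion across the bump

Put $q=p/R$, $\epsilon=R^{-2}$, $U=V_0+w$ and $\mathcal D=\nabla U\cdot\nabla$. The function $u(q)=\varphi(Rq)/(c_RR^\lambda)$ satisfies

$$(\epsilon\Delta-\mathcal D+\lambda)u=0\qquad\text{for }q_1>x_0/R.$$

On $\mathbb H=\{q_1>0\}$ we have $\partial_1U\ge q_1/2$. The flow of $-\nabla U$ preserves $\mathbb H$, and each complete orbit crosses $\{q_1=\frac12\}$ exactly once, transversally. Integration along orbits therefore defines smooth functions $\tau,A,B$ on $\mathbb H$ by

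$$\mathcal D\tau=1,\qquad\mathcal DA=\Delta\tau,\qquad\mathcal DB=|\nabla\tau|^2,$$

with $\tau=\log q_1$ and $A=-B=1/(2q_1^2)$ on $\{q_1\le1\}$. These functions depend on neither $R$ nor $n$. Set

$$\tilde u=\exp\big(\lambda\tau+\epsilon(\lambda A+\lambda^2B)\big).$$

Substitution gives $(\epsilon\Delta-\mathcal D+\lambda)\tilde u=O(\epsilon^2)$ locally uniformly. By (9) and (11), $u-\tilde u=o(\epsilon)$ on compact subsets of $\{0<q_1\le\frac12\}$.

This estimate extends to any compact $K\subset\mathbb H$. Choose $t_0$ so that the flow of $-\nabla U$ carries $K$ into $\{q_1<\frac14\}$. Let $dQ=-\nabla U(Q)\,dt+\sqrt{2\epsilon}\,dW$, started in $K$. Apply Itô's formula to $e^{\lambda t}(u-\tilde u)(Q_t)$, stopped at $t_0$ or on leaving a thin fixed tube around the deterministic path. The drift contributes $O(\epsilon^2)$, and the value at $t_0$ is $o(\epsilon)$. Early exit has probability $O(e^{-c'R^2})$ for some $c'>0$, while (7) bounds the exit value by a power of $R$.

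Restoring the index $n$ and taking logarithms,

$$\ell_n:=\lambda_n^{-1}\log u_n=\tau+\epsilon(A+\lambda_nB)+o(\epsilon).$$

For $i\ne j$, the eigenvalues $\lambda_i,\lambda_j$ have distinct limits. Hence, locally uniformly on $\mathbb H$,

$$\Big(\ell_i,\ \frac{\ell_j-\ell_i}{\epsilon(\lambda_j-\lambda_i)}\Big)\longrightarrow(\tau,B). \tag{12}$$

### A.5 A persistent point of dependence

Put $J=B+\frac12e^{-2\tau}$. Let $\mathcal O$ be the set of points whose forward orbit under $-\nabla U$ meets $\operatorname{supp}w$. Since $\tau$ increases at unit speed along backward orbits, each set $\mathcal O\cap\{\tau\le C\}$ is compact. Outside $\mathcal O$, the formulas for $\tau$ and $B$ on $\{q_1\le1\}$ remain valid, so $J=0$ there.

We claim that $J$ is not identically zero. Otherwise $\mathcal DJ=|\nabla\tau|^2-e^{-2\tau}=0$, so $\sigma=e^\tau$ satisfies $|\nabla\sigma|=1$. The gradient curves of a smooth solution of this equation are straight lines. Those starting in $\{q_1<1\}$ are parallel to the first axis, and they fill $\mathbb H$. Hence $\sigma=q_1$ everywhere. The equation $\mathcal D\tau=1$ then gives $\partial_1w=0$, so $w=0$, a contradiction.

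Choose $q^0$ with $J(q^0)\ne0$. Let $\eta$ be the sign of $J(q^0)$, and put $\tau_0=\tau(q^0)$. Let $K\subset\mathbb H$ be a compact neighborhood of $\mathcal O\cap\{|\tau-\tau_0|\le1\}$, and put $M=\max_K|J|$. The function

$$\eta\big(B+\tfrac12e^{-2\tau}\big)-M(\tau-\tau_0)^2$$

is positive at $q^0$ and nonpositive on $\partial K$.

Replace $(\tau,B)$ in this expression by the left side of (12). The result has the form $\Xi_R(\varphi_i,\varphi_j)$, where $\Xi_R$ is smooth on an open quadrant and $\partial_2\Xi_R$ never vanishes. For large $R$, its value at $Rq^0$ strictly exceeds its maximum on $\partial(RK)$. It therefore has an interior maximum, where $\nabla\varphi_i$ and $\nabla\varphi_j$ are linearly dependent.

Fix such an $R$, large enough that $\lambda_i$ and $\lambda_j$ are simple, and keep $\Xi_R$ fixed. By Section A.1, the strict inequality persists for every $V$ near $V_R$. Since $V_R\to V_1$ and the potentials $V_1$ are dense, the pair $(i,j)$ has a point of dependence for an open dense set of $V\in\mathcal V$.

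Each nontrivial integer relation among the positive eigenvalues also fails on an open dense set, by continuity and Lemma 2. Intersect these countably many sets. On the resulting dense $G_\delta$, the spectrum is nonresonant and there is no eigenfunction chart. Theorem 2 now gives Theorem 3. □

## B PROOF FOR THE WALLED CELLS

Take a smooth $G_0\ge0$ that is positive exactly on the two shells and even in every coordinate. Put $G=G_0(1+g)$, with $g$ smooth, even in every coordinate, and $|g|<1$. The polynomials in part (a) of the proof of Lemma 2 are even in every coordinate, and that part uses only rational independence of the rates. By Baire's theorem we may choose $g$ so that $G$ avoids all the corresponding hyperplanes. The spectrum of $V=V_0+sG$ is then nonresonant for all but countably many $s$.

Suppose that, along a sequence of such $s\to\infty$, there are eigenfunction charts $\psi$. By simplicity of the spectrum, each $\psi_i$ is even or odd in each variable. Since $D\psi(0)$ is invertible, after reordering $\psi_i$ is odd in $x_i$ and even in the other variables.

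If $\psi_1(x)=0$, then $\psi$ takes the same value at $x$ and at its reflection in $\{x_1=0\}$. Injectivity forces $x_1=0$. Thus $\psi_1$ has one sign on $\{x_1>0\}$, and it is the lowest eigenfunction among functions odd in $x_1$.

Use an odd test function equal to $\pm1$ in the two inner cells and zero outside the outer spheres, with gradient supported where $G\ge c>0$. It shows that the eigenvalue of $\psi_1$ is $O(e^{-cs})$. Normalize $\int\psi_1^2e^{-V}=1$.

The exterior of the two balls of radius two is connected because $d\ge2$, and $V=V_0$ there. The Poincaré inequality on this fixed weighted domain, together with oddness, gives $\psi_1\to0$ in its $L^2$ space. By interior estimates, $\psi_1\to0$ uniformly on the spheres $|x\mp4e_1|=3$.

A coordinate of a chart has no critical point. Inside these spheres, $|\psi_1|$ is therefore bounded by its boundary values. Since $e^{-V}\le e^{-V_0}$, it follows that $\int\psi_1^2e^{-V}\to0$, a contradiction. Theorem 2 now gives Proposition 2. □
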